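# Tight Limits on Partial Matches of Optimal Multi-label Rule Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-label evaluation measures give credit to a rule head that is only partly correct. If such a measure is decomposable, the best head for a given body is found by merging the best single labels. We determine how often a head obtained in this way can be partly correct. Let the body cover $c$ independent examples with $n$ arbitrarily dependent labels. For every decomposable measure that prefers correct to incorrect predictions, the worst-case rate of partial matches on new examples is $\Theta(\min\{1,\sqrt{\ln n/c}+n/c\})$. On the training examples, $n/c$ is replaced by $\sqrt n/c$, up to a polylogarithmic factor. We also show that a greedy search over bodies with $d$ conditions can raise the rate to order $2^d/\sqrt m$ on $m$ examples, and that the base 2 is optimal on average over $m$.

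## 1 Introduction

In multi-label classification (MLC), an instance may carry several labels at once, as a photograph may show both a beach and a sunset. Rules with several labels in the head are an attractive model for such data, because they state in readable form which labels go together and under which conditions [3].

Rapp, Loza Mencía and Fürnkranz [1] made the search for these heads efficient. They showed that micro-averaged precision, Hamming accuracy and F-measure are *decomposable*, so that the best head is obtained by merging the best single labels. They also pointed out what separates these measures from those of association rule discovery: they reward *partial matches*, i.e., examples on which some but not all predictions of a head are correct. In their illustration, two of the three covered examples are of this kind. In experiments, however, heads with several labels were seldom learned [1,2]. This leaves open whether another decomposable measure, or data with other label dependencies, would give optimal heads that make real use of partial matches.

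The main contribution of this work (Section 3) is to determine how far this is possible. For $n$ labels and a given body that covers $c$ examples, the largest expected rates of partial matches are

$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\ln n}{c}}+\tfrac nc\Big\}\Big)\ \text{ on new data},\qquad \tilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\ln n}{c}}+\tfrac{\sqrt n}c\Big\}\Big)\ \text{ on the training data},$$

where $\tilde\Theta$ hides a power of $\ln c$ in the last term. The rates are the same for every decomposable measure that prefers correct to incorrect predictions. Thus a constant rate requires about $c$ labels, and observing one during training requires about $c^2$ labels. In Section 4 we let the learner choose the body, and show that greedy refinement can raise the rate exponentially in the number of conditions. Section 5 discusses related work.

## 2 Preliminaries

### 2.1 Multi-label rules and evaluation functions

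There are $n\ge2$ labels. Let $\mathbb A$ be the set of the $2n$ *label attributes* $\hat y_i=0$ and $\hat y_i=1$, in a fixed order. A *head* is a nonempty subset of $\mathbb A$ with at most one attribute per label.

As in the proofs of [1], a rule $\hat Y\leftarrow B$ is evaluated on the labels in its head. On a covered example, a correct prediction counts as $TP$ and an incorrect one as $FP$. On an uncovered example, an absent label counts as $TN$ and a present one as $FN$. A head is *optimal* if it has the greatest score for the body $B$.

**Definition 1 (Decomposability [1]).** A measure is *decomposable* if a head is optimal exactly when each of its attributes is optimal as a single-label head.

We call an attribute a *leader* if it has the greatest single-label score. Under a decomposable measure, the optimal heads are those that consist of leaders. The *merged head* contains all leaders, keeping $\hat y_i=1$ if both attributes of a label lead.

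**Definition 2 (Strictness).** A measure is *strict* if the score of a single-label rule is a function $\delta(TP,FP,TN,FN)$ that strictly increases when one $FP$ is turned into a $TP$.

Micro-averaged precision, Hamming accuracy and F-measure (with finite $\beta$) are strict and decomposable. So is the label-based average of any strict $\delta$. We assume no smoothness of $\delta$.

### 2.2 Partial matches

In Section 3 the body is given, as in the head search problem of [1]. The $c$ covered examples are independent draws from an arbitrary distribution $P$, and the uncovered examples are fixed. This is the situation of an i.i.d. training set after conditioning on its uncovered part.

We identify a covered example with the vector $x\in\{0,1\}^{\mathbb A}$ in which $x_a=1$ means that $a$ is correct. The covered training examples are $x^1,\dots,x^c$, and $\hat P$ is their empirical distribution.

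**Definition 3 (Partial match rate).** An example $x$ is a *partial match* of $\hat Y\subseteq\mathbb A$ if $x$ is not constant on $\hat Y$. We write $\pi(\hat Y)$ and $\hat\pi(\hat Y)$ for the probability of this event under $P$ and $\hat P$, respectively.

The micro-averaged precision of a rule exceeds its confidence as an association rule by at most $\hat\pi$.

### 2.3 Deviation bounds

Consider an i.i.d. sample of size $s$ and a fixed family of $K$ events. If $F$ is chosen from this family after seeing the sample, then

$$\mathbb E[\hat P(F)-P(F)]\le\sqrt{\ln K/(2s)},\tag{1}$$

$$\mathbb E P(F)\le2\,\mathbb E\hat P(F)+\frac{2\ln K}{s},\qquad \mathbb E\hat P(F)\le2\,\mathbb E P(F)+\frac{\ln K}{s}.\tag{2}$$

Inequality (1) is the usual maximal inequality [4]. For (2), note that for a fixed event both $e^{s(P(F)/2-\hat P(F))}$ and $e^{s(\hat P(F)-2P(F))}$ have expectation at most 1. Sum over the family and apply Jensen's inequality.

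## 3 Limits of decomposable evaluation measures

Fix a strict measure. Let $H$ be the set of leaders and $b$ its first element. The partial matches of $H$ form the disjoint union of

$$U=\{x: x_b=0,\ x_a=1\text{ for some }a\in H\},\qquad V=\{x: x_b=1,\ x_a=0\text{ for some }a\in H\}.$$

If the measure is decomposable, upper bounds for $H$ apply to all optimal heads at once. Put

$$v=\sum_jx^j,\qquad p_a=P(x_a=1),\qquad D=\max_a|v_a/c-p_a|,\qquad \varepsilon=\sqrt{\ln(2n)/(2c)}.$$

The events $\{x_a=1\}$ are closed under complement, so $\mathbb ED\le\varepsilon$ by (1).

The score of $a$ is $g_a(v_a)$, where $g_a(t)=\delta(t,c-t,TN,FN)$ and $TN,FN$ depend only on the label of $a$. We extend $g_a$ to a strictly increasing function on $\mathbb Z$ that is unbounded above. Opposite attributes share the same function, so $v_b\ge c/2$.

### 3.1 Partial matches on new examples

Order the pairs $(a,t)$ by $g_a(t)$, breaking ties in favor of the earlier attribute, and denote this order by $\succ$. For $u\in\mathbb Z^{\mathbb A}$, let $w(u)$ be the attribute with the greatest pair $(a,u_a)$. Thus $b=w(v)$. Define

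$$T(u)=\{a:(a,u_a+1)\succ(w(u),u_{w(u)})\}.$$

**Lemma 1.** *The set $T(u)$ contains all maximizers of $g_a(u_a)$ and all maximizers of $g_a(u_a+1)$. Let $y\in\{0,1\}^{\mathbb A}$ and $w'=w(u+y)$. If $y$ vanishes on $T(u)$, then $w'=w(u)$. Otherwise $w'\in T(u)$ and $y_{w'}=1$.*

*Proof.* A maximizer $a$ of either kind satisfies $g_a(u_a+1)>\max_{a'}g_{a'}(u_{a'})$. After adding $y$, the pairs that exceed the former greatest pair are exactly those of the incremented members of $T(u)$. ∎

**Theorem 1.** *For every strict measure and every distribution, $\mathbb E\pi(H)\le8\varepsilon+4n/c$.*

*Proof.* We first add a new example $x'$. Let $b'=w(v-\mathbf1+x')$, which is a symmetric function of all $c+1$ examples. By exchangeability and (1),

$$\mathbb Ex'_{b'}=\mathbb E\frac{(v+x')_{b'}}{c+1}\le\mathbb Ep_{b'}+\varepsilon .$$

Let $o$ be the $P$-probability that some member of $T(v-\mathbf1)$ is correct. By Lemma 1, $\mathbb Ex'_{b'}=\mathbb Eo$, and always $o\ge p_{b'}$. Since $H\subseteq T(v-\mathbf 1)$, we also have $o-p_b\ge P(U)$. Finally, $b'=b$ whenever $x'_b=1$. Therefore

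$$\varepsilon\ge\mathbb E[o-p_{b'}]\ge\mathbb E[p_bP(U)].$$

As $p_b\ge1/2-D$, this gives

$$\mathbb EP(U)\le4\varepsilon.\tag{3}$$

Next we remove an example. Let $b_j=w(v+\mathbf1-x^j)$, which is independent of $x^j$. Put $e_a=1-v_a/c$ and $e^*=\max_{a\in T(v)}e_a$. Let $\hat o\ge e^*$ be the fraction of training examples on which some member of $T(v)$ is incorrect. By Lemma 1, these are exactly the examples $x^j$ on which $b_j$ is incorrect. Hence

$$\mathbb E\hat o=\frac1c\sum_j\mathbb E[1-p_{b_j}]\le\mathbb E\frac1c\sum_je_{b_j}+\varepsilon .$$

Moreover, $b_j\in T(v)$ for all $j$, and $b_j=b$ on the remaining fraction $1-\hat o$. Consequently,

$$\frac1c\sum_j(\hat o-e_{b_j})\ge(1-\hat o)(\hat o-e_b)+\hat o(\hat o-e^*)\ge(1-e^*)(\hat o-e_b)\ge(1-e^*)\hat P(V).$$

For $a\in T(v)$, comparison with the opposite attribute gives $g_a(v_a+1)\ge g_b(v_b)\ge g_a(c-v_a)$. Thus $e^*\le\frac12+\frac1{2c}$, and

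$$\mathbb E\hat P(V)\le2\varepsilon+1/c.\tag{4}$$

The event $V$ is determined by $H$, so it has at most $4^n$ possible values. By (2),

$$\mathbb EP(V)\le4\varepsilon+(2+2n\ln4)/c\le4\varepsilon+4n/c.$$

Adding (3) completes the proof. ∎

For example, suppose that any two labels agree with probability at least $\gamma$ and disagree with probability at least $\gamma$. Then every head with several labels has $\pi\ge\gamma$. Under a strict decomposable measure, the probability that any such head is optimal is therefore at most $(8\varepsilon+4n/c)/\gamma$.

### 3.2 Partial matches on the training examples

By (4), it remains to bound $\hat P(U)$. Applying (2) directly would again cost $n/c$. Instead, we show that logarithmically many leaders account for almost all correct predictions of every other leader. A birthday argument then bounds what is left.

We use a *Poisson sample* $N$ on a finite set. Its counts $N(z)$ are independent Poisson variables with means $\mu(z)$, and $N(S)$, $\mu(S)$ denote sums over $S$. To *split $N$ with parameter $q$*, put each sample point into $N_2$ with probability $q$ and into $N_1$ otherwise. Then $N_1$ and $N_2$ are independent Poisson samples.

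In the next two lemmas, $\mathcal E$ is the event that $N(S_i)\le t_i$ for $i=1,\dots,r$, with given sets $S_i$ and integers $t_i$. We call $S_i$ *tight* if $N(S_i)=t_i$. The sets may overlap arbitrarily.

**Lemma 2.** *Let $L\ge\max\{2,\ln r\}$ and $\Pr(\mathcal E)\ge e^{-L}$. Given $\mathcal E$, the probability that some $S_i$ with $\mu(S_i)\ge10^7L^3$ is tight is at most $1/2$.*

*Proof.* Write $Q=\Pr(\cdot\mid\mathcal E)$ and $\mu_i=\mu(S_i)$. Call $S_i$ *large* if $\mu_i\ge10^7L^3$.

By Bernstein's inequality, a large set with $t_i>\mu_i+3\sqrt{L\mu_i}$ is tight with unconditional probability at most $e^{-3L}$. Together these sets contribute at most $re^{-2L}<1/4$ under $Q$. Let $I$ be the first index of a tight large set with $t_i\le\mu_i+3\sqrt{L\mu_i}$, if there is one. It suffices to show that $Q(I\text{ exists})\le1/4$.

Split $N$ with $q=1/(900L)$. Let $Z$ be the union of all tight sets and put $\phi(z)=Q(z\in Z\mid N_1)$. The sample with one more point at $z$ satisfies $\mathcal E$ exactly when $N$ satisfies $\mathcal E$ and $z\notin Z$. The identity $\mathbb E[Xf(X)]=\mathbb EX\cdot\mathbb Ef(X+1)$ for Poisson $X$ therefore gives

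$$\mathbb E_Q[N_2(z)\mid N_1]=q\mu(z)(1-\phi(z)).\tag{5}$$

By Jensen's inequality and $e^{-\phi}-1\le-\phi+\phi^2/2$,

$$\Pr(\mathcal E\mid N_1)\,e^{-q\sum\mu\phi(1-\phi)}\le\mathbb E\big[e^{-\sum\phi N_2}\mid N_1\big]\le e^{-q\sum\mu(\phi-\phi^2/2)},$$

where the sums run over $z$. Thus $q\sum\mu\phi^2\le-2\ln\Pr(\mathcal E\mid N_1)$. Since $\mathbb E_Q[1/\Pr(\mathcal E\mid N_1)]\le1/\Pr(\mathcal E)$, another use of Jensen's inequality yields

$$\mathbb E_Q\Big[q\sum_{z\in Z}\mu(z)\phi(z)\Big]=\mathbb E_Q\Big[q\sum_z\mu(z)\phi(z)^2\Big]\le2L.\tag{6}$$

For every $i$, summing (5) over $S_i$ and using the constraint gives

$$q\sum_{z\in S_i}\mu(z)\phi(z)\ge q\mu_i-(t_i-N_1(S_i)).$$

The left side is nonnegative. For $i=I$ we have $S_I\subseteq Z$ and $t_I-N_1(S_I)=N_2(S_I)$. So (6) implies

$$\mathbb E_Q\big[(q\mu_I-N_2(S_I))_+\,;\ I\text{ exists}\big]\le2L.\tag{7}$$

Given $N$, the count $N_2(S_I)$ is stochastically dominated by a binomial variable $X$ with $\lfloor\mu_I+3\sqrt{L\mu_I}\rfloor$ trials and success probability $q$. Its standard deviation satisfies $\sigma\ge0.9\sqrt{q\mu_I}\ge1$. Its fourth central moment is at most $4\sigma^4$, so $\mathbb E|X-\mathbb EX|\ge\sigma/2$ by Hölder's inequality. Hence

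$$\mathbb E(q\mu_I-X)_+\ge\sigma/4-3q\sqrt{L\mu_I}\ge\sqrt{q\mu_I}/10\ge10L.$$

By (7), $Q(I\text{ exists})\le1/5$. ∎

**Lemma 3.** *Let $t\ge2$ and $u\ge1$. Let $W$ be the number of sample points in the union of the tight sets with $t_i\le t$. Then*

$$\Pr(\mathcal E\text{ and }W\ge2etu)\le2et\,\exp\big(-u(u-1)/(2r)\big).$$

*Proof.* Split $N$ with $q=1/t$. Let $Z_1$ be the union of the sets with $N_1(S_i)=t_i-1$.

Condition on $N$ and assign to each of the $W$ points a tight set with $t_i\le t$ that contains it. With probability at least $q(1-q)^{t-1}\ge1/(et)$, the point is the only point of that set in $N_2$, and then it lies in $Z_1$. The number of points for which this happens is at most $W$ and has mean at least $W/(et)$. So if $W\ge2etu$, then $N_2(Z_1)\ge u$ with probability at least $1/(2et)$.

Now condition on $N_1$ instead. Partition $Z_1$ into at most $r$ parts, each contained in one of the sets that define it. The event $\mathcal E$ allows at most one point of $N_2$ per part. Given their number, the points of $N_2$ in $Z_1$ are i.i.d. The probability of no collision is greatest for $r$ equally likely parts, by Maclaurin's inequality. For $u$ or more points it is therefore at most $\exp(-u(u-1)/(2r))$. Comparing the two estimates of $\Pr(\mathcal E\text{ and }N_2(Z_1)\ge u)$ proves the claim. ∎

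**Theorem 2.** *For every strict measure, every distribution and $c\ge2$,*

$$\mathbb E\hat\pi(H)\le10\varepsilon+O\big(\sqrt n\,\ln^7c\,/\,c\big).$$

*Proof.* We may assume $n\le c^2$. Put

$$R_a=\{x:x_a=1\},\qquad k=\lceil3\log_2c\rceil,\qquad L=k\ln(2n)+3\ln c=O(\ln^2c),\qquad\tau=10^7L^3.$$

For now, replace the sample by a Poisson sample with $\mu=cP$, and score $a$ by $g_a(N(R_a))$.

Scan the leaders in order and select the first one. Select a later leader $a$ if $\mu(R_a\setminus K)\ge\tau$, where $K$ is the union of the sets $R_{a'}$ selected so far. Call the selected attributes the *core*.

*The core is small.* Let $j\le k$. Condition on the first $j$ selected attributes and on the counts inside their union $K$. This fixes their common score $\theta$. The remaining condition is that every other attribute has score at most $\theta$. The inequality is strict for those attributes that the scan would already have selected had they been leaders, and this list depends only on the $j$ selected attributes.

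Each of these inequalities has the form $N(R_a\setminus K)\le t_a$. So the sample outside $K$ is a Poisson sample conditioned on an event $\mathcal E$ with $r\le2n$. If another attribute $a$ is selected, then $R_a\setminus K$ is tight and has mean at least $\tau$.

There are at most $(2n)^j$ choices of the selected attributes. Hence the conditionings with $\Pr(\mathcal E)<e^{-L}$ have total probability at most $(2n)^je^{-L}\le c^{-3}$. If $\alpha_j$ denotes the probability of at least $j$ selections, Lemma 2 gives $\alpha_{j+1}\le\alpha_j/2+c^{-3}$. Thus $\alpha_{k+1}\le3c^{-3}$.

*Few points lie outside the core.* There are at most $(2n)^k$ possible cores of size at most $k$. Fix one, with union $K$.

If $\mu(R_a\setminus K)<\tau$, then $N(R_a\setminus K)\le3\tau$ except with probability $e^{-\tau}$. Next, condition on the counts inside $K$, and let $\mathcal E$ say that no attribute beats the first member of the fixed core. Apply Lemma 3 with $t=3\tau$ and $u=1+\sqrt{8nL}$. Its exceptional event has probability at most $6e\tau e^{-2L}$.

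If the fixed core is the actual one, then $\mathcal E$ holds, and for each leader $a$ the set $R_a\setminus K$ is tight and has mean less than $\tau$. A union bound over cores and attributes now shows the following. With probability $1-O(c^{-3})$, the actual core has size at most $k$ and

$$N(U\setminus K)\le6e\tau\big(1+\sqrt{8nL}\big)=O(\sqrt n\,\ln^7c).\tag{8}$$

*Return to $c$ examples.* The Poisson sample has exactly $c$ points with probability $\Omega(c^{-1/2})$, and it is then distributed as the original sample. So for the original sample the same statement fails with probability $O(c^{-5/2})$.

Let $F=K\setminus R_b$ if the core has size at most $k$, and $F=\emptyset$ otherwise. Then $F\subseteq U$, and $F$ has at most $(2n)^k$ possible values. By (2) and (3), $\mathbb E\hat P(F)\le8\varepsilon+L/c$. Together with (8) and (4), this proves the theorem. ∎

### 3.3 Lower bounds

**Theorem 3.** *Let $c$ exceed an absolute constant. For every strict decomposable measure, the merged head $\hat Y$ satisfies*

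$$\sup\mathbb E\pi(\hat Y)=\Omega\Big(\min\Big\{1,\sqrt{\tfrac{\ln n}c}+\tfrac nc\Big\}\Big),\qquad \sup\mathbb E\hat\pi(\hat Y)=\Omega\Big(\min\Big\{1,\sqrt{\tfrac{\ln n}c}+\tfrac{\sqrt n}c\Big\}\Big),$$

*where the suprema are over $P$ and the uncovered examples carry no labels.*

*Proof.* All attributes have the same $TN$ and $FN$, so the leaders are the maximizers of $v_a$. We give one distribution for each term.

*The term $\sqrt{\ln n/c}$.* We may assume $2n\le e^{c/16}$, since further labels can be copies of existing ones. Let the labels be independent fair bits. For each label, take the count of its better attribute. These $n$ counts are i.i.d. with a log-concave mass function $f$, so their tail $F(t)=\sum_{s\ge t}f(s)$ is log-concave too.

Let $t_0$ be the greatest integer with $F(t_0)\ge1/(2n)$. Hoeffding's inequality gives $t_0\le c/2+\sqrt{c\ln(4n)/2}$. Between $\lceil c/2\rceil$ and $t_0+1$, the function $\ln F$ falls by more than $\ln(2n)$. By concavity, it falls by $\Omega(\sqrt{\ln n/c})$ in every later step. Hence $F(t_0+\ell)\le F(t_0)/2$ for some $\ell=O(\sqrt{c/\ln n})$. The Cauchy–Schwarz inequality gives

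$$\sum_{t\ge t_0}f(t)^2\ge1/(16n^2\ell).$$

For $t\ge t_0$, no count exceeds $t$ with probability at least $1/2$. Given this, each count equals $t$ independently with probability at least $f(t)$. So two labels tie at the maximum $t$ with probability $\Omega(\min\{1,n^2f(t)^2\})$. Summing over $t$, a tie has probability $\Omega(1/\ell)$.

The maximum exceeds $3c/4$ with probability at most $2ne^{-c/8}=o(1/\ell)$. Two labels tied at $t\le3c/4$ give $\pi(\hat Y)\ge1/2$. Given the counts, their attributes are correct on independent uniform $t$-subsets of the sample. The conditional mean of $\hat\pi(\hat Y)$ is therefore at least $2t(c-t)/c^2\ge3/8$.

*The term $n/c$.* Let the first label always be present, and let each other label be absent independently with probability $1/(c+1)$. With probability at least $1/(e(c+1))$, such a label is present in all training examples and absent in the new one. This causes a partial match. By independence,

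$$\mathbb E\pi(\hat Y)\ge1-\exp\Big(-\frac{n-1}{e(c+1)}\Big).$$

*The term $\sqrt n/c$.* Put $s=\min\{c/4,\sqrt n/2\}$. If $s<16$, then $n$ is bounded and the first distribution suffices. Otherwise, let an example have all labels with probability $3/4$, one uniformly chosen label with probability $s/c$, and no label in the remaining case.

Consider three events: at least half of the examples have all labels; at least $s/2$ examples have one label; no two of the latter have the same label. They fail with probability at most $e^{-c/8}$, $4/s$ and $s^2/(2n)$, respectively. So all hold with probability at least $1/2$. In that case $\hat Y$ predicts exactly the labels that occurred alone, and every example with one label is a partial match. Thus $\mathbb E\hat\pi(\hat Y)\ge s/(4c)$. ∎

Subset accuracy, the remaining heuristic of [1], allows even fewer partial matches. An optimal head must score as well as each of its members, so $\hat\pi=0$. Then (2) gives $\mathbb E\pi=O(n/c)$, and the second distribution above shows that this is tight for $n\le c$.

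## 4 Effect of the search for a body

We now let the body depend on the data. The measure is Hamming accuracy, and all $m$ training examples are i.i.d. A single-label rule is *right* on an example if it yields a $TP$ or $TN$, and it is ranked by the number of examples on which it is right. By decomposability, comparing bodies by their optimal heads amounts to comparing single-label rules.

Fix a finite family of bodies, and let $R$ be the number of single-label rules with these bodies. A *search with $d$ rounds* selects rules $r_1,\dots,r_d$. The rules $r_1,\dots,r_{k-1}$ determine a set of candidate bodies and a tie-breaking order, and $r_k$ is the best single-label rule with a candidate body. The result is the body of $r_d$ with its merged head. Let $\Pi(m)$ be the probability that a new example is covered and is a partial match of this rule.

Exhaustive search has one round. The greedy search of [1] starts from the empty body and repeatedly adds the best condition. With at most $d$ conditions from a fixed set, and a final choice of the best body visited, it has at most $d+1$ rounds.

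**Theorem 4.** *For $m,M\ge2$, every search with $d$ rounds satisfies*

$$\Pi(m)=O\Big(3^d\sqrt{\tfrac{\ln R}m}+\tfrac nm\Big),\qquad \frac1M\sum_{m=M}^{2M-1}\Pi(m)=O\Big(2^d\sqrt{\tfrac{\ln R}M}+\tfrac nM\Big).$$

*Proof.* Let $x_r(z)$ indicate that $r$ is right on $z$, and let $p_r$ be its mean. Let $r_k$ be selected on $s$ examples and $r'_k$ after one more example $z$ has been added. Write $\rho_k(s)$ for the probability that the two sequences differ within $k$ rounds, with $\rho_0=0$. Put $\varepsilon_s=\sqrt{\ln(2R)/(2s)}$.

If the first difference occurs in round $k$, then $x_{r'_k}(z)-x_{r_k}(z)=1$. If it occurs earlier, this quantity is at least $-1$, and otherwise it is 0. By exchangeability and (1),

$$\rho_k(s)-2\rho_{k-1}(s)\le\mathbb E[x_{r'_k}(z)-x_{r_k}(z)]\le\varepsilon_s+\mathbb Ep_{r'_k}-\mathbb Ep_{r_k}.\tag{9}$$

The last difference telescopes over $s$. The average of $\rho_d(s)$ over $M$ consecutive values $s\ge M-1$ is therefore at most $2^d(\varepsilon_{M-1}+1/M)$.

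For a single $s$, suppose that the first $k-1$ rounds agree. Then $r'_k$ was a candidate when $r_k$ was selected, so $p_{r'_k}-p_{r_k}$ is at most twice the largest deviation of an empirical accuracy from its mean. Thus (9) gives $\rho_k(s)\le3\rho_{k-1}(s)+3\varepsilon_s$, and $\rho_d(s)=O(3^d\varepsilon_s)$.

Split the covered partial matches into $U$, where $r_d$ is wrong, and $V$, where it is right. Adding an example from $U$, or removing a training example in $V$, lets a tied rule overtake $r_d$. Either operation must change the selected sequence. Hence $\mathbb EP(U)\le\rho_d(m)$ and $\mathbb E\hat P(V)\le\rho_d(m-1)$, where $P$ and $\hat P$ now refer to all examples. There are at most $R4^n$ possible events $V$, so (2) gives

$$\Pi(m)\le\rho_d(m)+2\rho_d(m-1)+2\ln(R4^n)/m.$$

Both claims follow, as they are trivial when $\ln R$ exceeds $m$ or $M$, respectively. ∎

The exponential factor cannot be avoided. In the next construction, the greedy learner carries out a binary search that ends in a tie between two different labels.

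**Theorem 5.** *There is a constant $\kappa>0$ with the following property. If $d\ge1$ and $2^d\le\kappa\sqrt M$, then some distribution with $2d$ labels and $2d-1$ binary features makes greedy search satisfy $\Pi(m)=\Omega(2^d/\sqrt M)$ for all $m\in[M,2M]$. This holds for any tie-breaking, with or without a limit of $d$ conditions.*

*Proof.* Taking $\kappa$ small ensures that $M$ is large. The labels of *stage* $l$ are $\lambda_l$ and $\lambda'_l$, for $l=1,\dots,d$. With $A=5000$, define for $k=d-1,\dots,1$

$$s_k=\sum_{k<j<d}s_j+A(3/2)^{d-k}.$$

Then $\sum_{j\ge k}s_j=A2^{d-k}\sum_{i=1}^{d-k}(3/4)^i\le3A2^{d-k}$. The population consists of the following disjoint regions.

| Region | Probability | Labels present |
|---|---|---|
| $C$ | $1/4$ | all $\lambda_l$ according to one fair bit, all $\lambda'_l$ according to an independent one |
| $G_k$ ($k\le d$) | $M^{-1/3}$ | those of stages $l<k$ |
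| $G'_k$ ($k\le d$) | $M^{-1/3}$ | none |
| $X_k$ ($k<d$) | $s_k/M$ | $\lambda'_k$ and all $\lambda_l$ with $l>k$ |
| $X'_k$ ($k<d$) | $s_k/M$ | $\lambda_k$ and all $\lambda'_l$ with $l>k$ |
| $Z_k$, $Z'_k$ ($k<d$) | $2s_k/M$ each | all |
| $F$ | the rest | all |

For $k<d$, the features of stage $k$ are the indicators $f_k$ of $G_k\cup G'_k\cup X_k\cup Z_k$ and $f'_k$ of $G_k\cup G'_k\cup X'_k\cup Z'_k$. The feature $f_d$ indicates $G_d\cup G'_d$. Let $|\cdot|$ count training examples, and put

$$\ell_k=|X_k|+|X'_k|,\qquad\eta_k=|Z'_k|-|Z_k|.$$

*Typical region sizes.* With probability at least $1/3$, all of the following hold.

- (a) For all $k<d$: $\ell_k>|\eta_k|+\sum_{j>k}\ell_j$, $\ |Z_k|>|X_k|$ and $|Z'_k|>|X'_k|$.
- (b) The regions $X_k,X'_k,Z_k,Z'_k$ contain at most $\sqrt M$ examples in total.
- (c) $|F|\ge0.6m$, $|C|\ge m/5$, and all $|G_k|,|G'_k|$ are within $\sqrt M$ of $mM^{-1/3}$.

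Indeed, for each $k$, condition (a) asks four variables to be positive. Each has mean at least $A(3/2)^{d-k}$ and variance at most $36A2^{d-k}$. By Chebyshev's inequality, (a) fails with probability at most $(144/A)\sum_{i\ge1}(8/9)^i<1/4$. The total in (b) has mean at most $18A2^d\le\sqrt M/4$, so (b) fails with probability at most $1/4$. Chebyshev's inequality also shows that (c) fails with probability $o(1)$.

Fix such sizes. Let $\Delta_0$ be the number of examples in $C$ with $\lambda_1$ minus the number with $\lambda'_1$. Then $\Delta_0+|C|$ is binomial with $2|C|$ fair trials. Consider the event that

$$\Delta_0=\sum_{k<d}\sigma_k\ell_k\quad\text{for some }\sigma\in\{-1,1\}^{d-1}.\tag{10}$$

These $2^{d-1}$ integers are distinct by (a), and at most $\sqrt M$ in absolute value by (b). By Stirling's formula, each has probability $\Omega(1/\sqrt M)$. So (10) has probability $\Omega(2^d/\sqrt M)$. We assume it from now on.

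*The search visits the stages in order.* A rule that predicts absence, or that requires a feature to be 1, is wrong on all of $F$. All other rules are right on $F$, so by (c) only they matter.

Suppose that such a rule predicts a label of stage $l$ and uses features from the set of stages $J$. It is right on $G'_j$ exactly for $j\in J$. It is wrong on $G_j$ exactly for $j\in J\triangle\{1,\dots,l\}$. Up to a term common to all these rules, its count is

$$mM^{-1/3}\big(\#J-\#(J\triangle\{1,\dots,l\})\big)+O(d\sqrt M).$$

The error term is $o(M^{2/3})$. By induction, step $k$ adds a condition of stage $k$ and strictly improves the count, and the best label is of stage $k$.

*Each step cancels one term of (10).* After $k<d$ steps, let $\Delta_k$ be the count of $\lambda_l$ minus that of $\lambda'_l$ on $C\cup\bigcup_{j\le k}(X_j\cup X'_j)$. It is the same for all $l>k$. In step $k<d$, the four relevant counts are, up to a common term:

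| | $\lambda_k$ | $\lambda'_k$ |
|---|---|---|
| add $f_k=0$ | $\Delta_{k-1}+\ell_k+\eta_k$ | $\eta_k$ |
| add $f'_k=0$ | $\Delta_{k-1}$ | $\ell_k$ |

Since $\ell_k>|\eta_k|$, the maximum lies on the diagonal. If $\Delta_{k-1}+\eta_k>0$, the search adds $f_k=0$. Then all later $\lambda_l$ are wrong and all later $\lambda'_l$ are right on $X_k\cup X'_k$, so $\Delta_k=\Delta_{k-1}-\ell_k$. Symmetrically, if $\Delta_{k-1}+\eta_k<0$, then $\Delta_k=\Delta_{k-1}+\ell_k$.

If $\Delta_{k-1}=\sum_{j\ge k}\sigma_j\ell_j$, then (a) shows that $\Delta_{k-1}+\eta_k$ has sign $\sigma_k$. Hence $\Delta_k=\sum_{j>k}\sigma_j\ell_j$. By induction $\Delta_{d-1}=0$, so after step $d$ the merged head predicts both $\lambda_d$ and $\lambda'_d$.

Each further condition lowers the counts of both labels, because $|Z_k|>|X_k|$ and $|Z'_k|>|X'_k|$. So this rule is returned. A new example lies in $C$ and has different bits with probability $1/8$, in which case it is a covered partial match. ∎

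Here $\ln R=O(d)$. For a search limited to $d$ conditions, Theorem 5 therefore matches the averaged bound of Theorem 4 within a factor $O(\sqrt d)$. In particular, $O(\log m)$ labels and conditions suffice for a constant rate of partial matches. By Theorem 4, exhaustive search on the same distribution has rate $O(\sqrt{\ln m/m})$.

## 5 Related work

Klein, Rapp and Loza Mencía [2] attribute the scarcity of multi-label heads to small differences between single-label scores. They counter it by weighting heads according to their size, as suggested in [1]. Neither paper bounds the frequency of ties or partial matches. The weighted scores are not decomposable in general, and our results show that such a departure is needed to exceed the rates above for a given body.

Ties among empirical optimizers have been studied in learning theory. Caponnetto and Rakhlin [5] prove that the diameter of the set of empirical risk minimizers tends to zero over Donsker classes. Devroye, Lugosi and Neu [6] bound the probability of a near-tie for the lead by $O(\sqrt{\ln n/c})$ when the scores are perturbed by independent random walks. Belloni, Fang and Shen [7] bound near-ties between maxima of correlated Gaussian variables. These results concern pairwise distances or require some separation between the competitors. A partial match occurs wherever *any* two leaders disagree. The last two distributions of Theorem 3 show that this can be frequent even when all pairs are nearly identical.

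When some hypothesis is always correct, the region of disagreement among the optimizers is well understood [8,9]. The term $n/c$ and the union bound over subsets are known from that setting. To our knowledge, the bound for noisy data and arbitrary strict scores, the training rate $\sqrt n/c$, and the effect of greedy search are new.

Several of our tools are borrowed. The exchangeability steps are the standard link between stability and generalization [10]. Inequality (6) is a Poisson analogue of the level-one inequality (cf. [11]). Lemma 2 is related to bounds on the boundary of an intersection of halfspaces [12,13], but its bound is relative to the probability of the intersection, which may be very small.

## 6 Conclusions

We determined how often optimal heads under a decomposable measure can be partly correct. For a given body, the answer does not depend on which strict measure is used. It is tight up to constants on new examples and up to a factor $\ln^7c$ on the training examples. When $c\ll n\ll c^2/\ln^{14}c$, a merged head can be partly correct on most new examples, although the training data shows almost no partial matches.

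It remains open whether the logarithmic factor can be removed. Our results on learned bodies concern Hamming accuracy and the first induced rule. They do not cover other measures or the later iterations of a separate-and-conquer learner, in which the remaining examples and labels depend on earlier rules.
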